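# Convergence Properties of Conjugate Subgradient Methods without Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether conjugate gradient methods that are never restarted generate minimizing sequences. For every finite-valued convex function on $R^n$, smooth or not, with or without a minimum point, we prove that they do in three cases: (i) the Dai–Yuan method with weak Wolfe steps, (ii) the Fletcher–Reeves method with strong Wolfe steps and curvature constant below $1/2$, and (iii) the two-term conjugate subgradient method of Wolfe, if each line search stops at a normalized slope in $[c,\bar c]\subset(0,1)$. Thus the Rockafellar–Todd phenomenon does not occur for these methods. For (iii) with bounded iterates, the dimension-free worst-case exponent of the error is exactly $\min\{c/(1-c),1/2\}$. If $c=\bar c=1/2$ and a minimum point exists, then the iterates converge and the error is within a factor of two of the optimal bound for Lipschitz functions. With exact line searches the three methods coincide, and for an admissible choice of subgradients they fail to minimize the $\ell^1$ norm on $R^3$.

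**Key Words.** Nonsmooth convex minimization, Conjugate subgradients, Global convergence, Convergence rate.

**AMS Classification.** 90C25, 90C30, 65K05.

## 1. Introduction

Examples of Rockafellar [21] and Todd [22] show that the gradients of a smooth convex function can tend to zero along a descent sequence that is not minimizing. Birge, Qi, and Wei [5] named this the Rockafellar–Todd (RT) phenomenon. They ruled it out for a model algorithm in which each step is controlled by an $\varepsilon$-subgradient, with $\varepsilon\to0$. Their applications include proximal methods and the methods of Correa and Lemaréchal [6].

Conjugate gradient methods do not appear among these applications. Their search direction is a multiple of an average of all past subgradients, collected at points that may lie far apart, so it seems to carry no local information. The known results reflect this difficulty.

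- For functions with Lipschitz gradient, the classical theorems on the Fletcher–Reeves method [11], [1] and the Dai–Yuan method [7] give $\liminf\|\nabla f(x_k)\|=0$. This does not exclude the RT phenomenon. The worst-case rates in [8] concern smooth strongly convex functions.
- For nonsmooth convex functions, the conjugate subgradient methods of Wolfe [23] and Lemaréchal [15] discard the average from time to time, as do later variants [19], [14]. Bundle methods instead let the linearization errors determine the weights [13], [12], [9].
- Bethke, Griewank, and Walther [4] show that a version of Wolfe's method with exact line searches can converge only to stationary points. This does not say that it converges.

Our aim is to decide whether the unrestarted methods are minimizing. The key observation is that a step along the averaged subgradient increases its linearization error by at most a constant times the decrease in $f$. The errors therefore vanish without being monitored. We obtain the following results, which we have not found in the literature.

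- Under line searches of Wolfe type, the three methods in the abstract minimize every finite-valued convex function, at a polynomial rate when the iterates are bounded (Theorems 4.1 and 4.2). The gradient method and scaled memoryless BFGS with Wolfe steps can fail on nonsmooth convex functions [2], [3]; for full BFGS see [24].
- Let $f$ be $G$-Lipschitz, with a minimum point at distance $R$ from $x_0$. If each line search stops at normalized slope $1/2$, then Wolfe's method has error at most $2GR/\sqrt{k+1}$ after $k$ iterations, without knowing $G$ or $R$ (Theorem 4.2).
- For a slope $c<1/3$, the error of Wolfe's method can be of exact order $k^{-c/(1-c)}$. For $c=0$, which is exact line search, it need not tend to zero (Theorem 4.3).

The order $GR/\sqrt k$ is optimal [18] and is attained by other methods. In particular, Drori and Taylor [10] obtain $GR/\sqrt{k+1}$ with exact line searches, by pulling each iterate back toward $x_0$. What is new here is that the classical descent method attains this order.

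Throughout, $f\colon R^n\to R$ is convex, $f^*=\inf f\ge-\infty$, and $\|\cdot\|$ is the Euclidean norm. For $\varepsilon\ge0$,
$$\partial_\varepsilon f(x)=\{g:\ f(z)\ge f(x)+\langle g,z-x\rangle-\varepsilon\ \text{ for all }z\in R^n\}.$$
These sets are convex, and are uniformly bounded when $x$ ranges over a bounded set. We study the following model. The tolerance $\varepsilon$ is included to allow a finite line search; the results in the abstract and above are for $\varepsilon=0$.

**Algorithm 1.** Let $\varepsilon\ge0$, $c\in(0,1)$, $\kappa\in(0,1]$, $x_0\in R^n$, and $p_0=g_0\in\partial_\varepsilon f(x_0)$. For $k\ge0$, choose $\tau_k\ge0$ and $\theta_k\in[0,1]$ and set
$$x_{k+1}=x_k-\tau_kp_k,\qquad g_{k+1}\in\partial_\varepsilon f(x_{k+1}),\qquad p_{k+1}=(1-\theta_k)p_k+\theta_kg_{k+1}.$$
We require that there be positive numbers $W_k$ such that, with $W_{-1}=0$,
$$f(x_{k+1})\le f(x_k)-c\,\tau_k/W_k,\tag{1.1}$$
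$$W_k\|p_k\|^2\le1,\tag{1.2}$$
$$W_k\ge W_{k-1}+\kappa/\|g_k\|^2,\tag{1.3}$$
$$(1-\theta_k)W_{k+1}\le W_k.\tag{1.4}$$

Null steps $\tau_k=0$ are allowed. If $g_k=0$, then $f(x_k)\le f^*+\varepsilon$ and the algorithm stops. We consider runs that do not stop.

Section 2 proves the global convergence of Algorithm 1, and Section 3 gives its convergence rates. Section 4 applies these results to the three methods and contains the lower bounds.

## 2. Global Convergence

Define
$$t_k=\tau_k/W_k,\qquad e_0=0,\qquad \bar e_k=e_k+(1-c)t_k,\qquad e_{k+1}=(1-\theta_k)\bar e_k.$$
For a given $z\in R^n$, let $r_k=f(x_k)-f(z)-\varepsilon$. By (1.1) and (1.4),
$$r_{k+1}\le r_k-ct_k,\qquad W_{k+1}e_{k+1}\le W_k\bar e_k.\tag{2.1}$$
The first lemma applies the transportation formula of bundle methods [12], [13] to a step along the aggregate itself.

**Lemma 2.1.** *For all $k$, $p_k\in\partial_{\varepsilon+e_k}f(x_k)$. Moreover, for every $z\in R^n$,*
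$$r_k-e_k\le\langle p_k,x_k-z\rangle\le\|x_k-z\|/\sqrt{W_k},\tag{2.2}$$
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-W_kt_k\,[2(r_k-e_k)-t_k].\tag{2.3}$$

*Proof.* The inclusion holds for $k=0$. Suppose that it holds for $k$. By (1.2), $\tau_k\|p_k\|^2\le t_k$. Hence, using (1.1), for every $z$,
$$\begin{aligned}f(z)&\ge f(x_k)+\langle p_k,z-x_{k+1}\rangle-\tau_k\|p_k\|^2-\varepsilon-e_k\\&\ge f(x_{k+1})+\langle p_k,z-x_{k+1}\rangle-\varepsilon-\bar e_k.\end{aligned}$$
Taking a convex combination with the inequality for $g_{k+1}$ gives the inclusion for $k+1$.

The inclusion and (1.2) give (2.2). To obtain (2.3), expand $\|x_k-\tau_kp_k-z\|^2$ and use (2.2) and $\tau_k^2\|p_k\|^2\le W_kt_k^2$. □

**Theorem 2.1.** *Let $\{x_k\}$ be generated by Algorithm 1.*

(i) *If $\{f(x_k)\}$ is bounded below, then $W_k\to\infty$, $p_k\to0$, and $e_k\to0$.*

(ii) *In all cases $\lim_{k\to\infty}f(x_k)\le f^*+\varepsilon$. In particular, $f(x_k)\to f^*$ if $\varepsilon=0$.*

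*Proof.* (i) By (1.1), $\sum t_k<\infty$. Suppose that the increasing sequence $\{W_k\}$ is bounded. Then
$$\sum\|x_{k+1}-x_k\|\le\sum t_k\sqrt{W_k}<\infty.$$
So $\{x_k\}$ and $\{g_k\}$ are bounded, and (1.3) forces $W_k\to\infty$, a contradiction. Thus $W_k\to\infty$, and $p_k\to0$ by (1.2). By (2.1),
$$0\le e_k\le\frac1{W_k}\sum_{j<k}W_jt_j,$$
and the right-hand side tends to zero by Kronecker's lemma.

(ii) If the conclusion fails, there are $z\in R^n$ and $\eta>0$ such that $r_k\ge\eta$ for all $k$. Then (i) applies, and $t_k\to0$. The bracket in (2.3) is therefore positive for large $k$, so $\{x_k\}$ is bounded. Letting $k\to\infty$ in (2.2) gives $\eta\le0$, which is impossible. □

Suppose that $\varepsilon=0$ and $\{f(x_k)\}$ is bounded below. Then the nonnull steps are steps of Algorithm 4.2 of [5], with errors $e_k\to0$, and so they belong to the model of that paper. The convergence theorems of [5] and [6] also assume $\sum\tau_k=\infty$. Here that assumption is replaced by (1.3).

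## 3. Convergence Rates

For $a>0$ and $\omega\ge1$, let
$$Y_a(\omega)=\omega^{-a}\Big(1+a\int_1^\omega s^{a-3/2}\,ds\Big).$$
As $\omega\to\infty$, this is of order $\omega^{-\min\{a,1/2\}}$ if $a\ne1/2$, and of order $\omega^{-1/2}\log\omega$ if $a=1/2$.

**Theorem 3.1.** *Suppose that $\|x_k-z\|\le D$ and $\|g_k\|\le G$ for all $k$, and that, for some $b\ge1$,*
$$1-\theta_k\le(W_k/W_{k+1})^b\qquad\text{for all }k.\tag{3.1}$$
*(By (1.4), this always holds with $b=1$.) Then, with $a=bc$,*
$$f(x_k)-f(z)\le\varepsilon+\frac{GD}{\sqrt\kappa}\,Y_a(k+1).$$

*Proof.* Write $Y=Y_a$. For $1\le\omega\le\omega'$, bounding $s^{-1/2}$ below by $(\omega')^{-1/2}$ in the integral gives
$$Y(\omega')\ge\mu Y(\omega)+(1-\mu)(\omega')^{-1/2},\qquad\mu=(\omega/\omega')^a.\tag{3.2}$$
The case $\omega=1$ shows that $Y(\omega')\ge(\omega')^{-1/2}$. Since $\omega Y'(\omega)=-a\,(Y(\omega)-\omega^{-1/2})$, the function $Y$ is nonincreasing.

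Let $M=GD/\sqrt\kappa$ and $\omega_k=G^2W_k/\kappa$. By (1.3), $\omega_k\ge k+1$. By (2.2),
$$r_k-e_k\le M\omega_k^{-1/2}.\tag{3.3}$$
Put $y_k=r_k+\frac c{1-c}e_k$. From (2.1) we have $r_{k+1}+\frac c{1-c}\bar e_k\le y_k$. Multiply this by $1-\theta_k$, and add $c\theta_k$ times (3.3) at index $k+1$. The result is
$$[1-(1-c)\theta_k]\,y_{k+1}\le(1-\theta_k)y_k+c\theta_kM\omega_{k+1}^{-1/2}.$$
Equivalently,
$$y_{k+1}\le\lambda_ky_k+(1-\lambda_k)M\omega_{k+1}^{-1/2},\qquad\lambda_k=\frac{1-\theta_k}{1-(1-c)\theta_k}.$$
Since $1-(1-c)\theta\ge(1-\theta)^{1-c}$ on $[0,1]$, condition (3.1) gives
$$\lambda_k\le(1-\theta_k)^c\le(\omega_k/\omega_{k+1})^a.$$

We claim that $y_k\le MY(\omega_k)$. For $k=0$ this follows from (3.3). Suppose that it holds for $k$. Since $Y(\omega_k)\ge\omega_{k+1}^{-1/2}$, we may replace $\lambda_k$ by its upper bound in
$$y_{k+1}\le M\big[\lambda_kY(\omega_k)+(1-\lambda_k)\omega_{k+1}^{-1/2}\big].$$
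Then (3.2) gives the claim for $k+1$. Hence $r_k\le y_k\le MY(k+1)$. □

When $c\ge1/2$, no bound on the iterates has to be assumed.

**Theorem 3.2.** *Suppose that $c\ge1/2$. Let $z\in R^n$ and $R=\|x_0-z\|$.*

(i) *For all $k$,*
$$f(x_k)-f(z)\le\varepsilon+R/\sqrt{W_k}.\tag{3.4}$$
*If $\|g_j\|\le G$ for $j\le k$, the last term is at most $GR/\sqrt{\kappa(k+1)}$.*

(ii) *If $\varepsilon=0$ and $z$ minimizes $f$, then $\|x_k-z\|\le R$ for all $k$, and $\{x_k\}$ converges to a minimum point of $f$.*

(iii) *If, in addition, $f$ has an $L$-Lipschitz gradient, then $f(x_k)-f^*\le4LR^2/(\kappa(k+1))$.*

*Proof.* Condition (1.1) holds with $c=1/2$, so we may take $c=1/2$. Let
$$\Phi_j=\|x_j-z\|^2+4W_jr_je_j.$$
If $r_{j+1}\ge0$, then (2.1) gives
$$4W_{j+1}r_{j+1}e_{j+1}\le4W_j\Big(r_j-\frac{t_j}2\Big)\Big(e_j+\frac{t_j}2\Big)=4W_jr_je_j+W_jt_j\,[2(r_j-e_j)-t_j].$$
Adding (2.3), we obtain
$$\Phi_{j+1}\le\Phi_j\qquad\text{whenever }r_{j+1}\ge0.\tag{3.5}$$

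(i) We may assume that $r_k>0$. Since $\{r_j\}$ is nonincreasing, (3.5) gives $\Phi_k\le\Phi_0=R^2$. If $r_k\ge e_k$, then, by (2.2),
$$W_kr_k^2\le W_k(r_k-e_k)^2+4W_kr_ke_k\le\Phi_k.$$
If $r_k<e_k$, then $W_kr_k^2\le4W_kr_ke_k\le\Phi_k$. This proves (3.4). The second statement follows from (1.3).

(ii) Now $r_j\ge0$ for all $j$. So $\{\Phi_j\}$ is nonincreasing and convergent, and $\|x_j-z\|\le R$. By Theorem 2.1, every accumulation point of $\{x_j\}$ minimizes $f$.

Let $z'$ and $z''$ be two accumulation points. The term $4W_jr_je_j$ is the same for all minimum points, so $\|x_j-z'\|^2-\|x_j-z''\|^2$ converges. Along suitable subsequences its limit is $-\|z'-z''\|^2$ and $\|z'-z''\|^2$. Hence $z'=z''$.

(iii) We have $\|g_j\|^2\le2Lr_j\le2LR/\sqrt{W_j}$. By (1.3), $W_j-W_{j-1}\ge\kappa\sqrt{W_j}/(2LR)$, and hence
$$\sqrt{W_j}-\sqrt{W_{j-1}}\ge\kappa/(4LR).$$
Sum over $0\le j\le k$ and use (3.4). □

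The way in which the weights $\|g_j\|^{-2}$ detect smoothness in (iii) is familiar from normalized gradient methods [16].

## 4. Applications

We now treat:

- *The Dai–Yuan and Fletcher–Reeves methods.*
- *The conjugate subgradient method of Wolfe.*
- *Lower bounds, including the case of exact line searches.*

The following standard argument shows that the line searches used below can be carried out, unless $f$ tends to $-\infty$ along the search direction.

**Lemma 4.1.** *Let $g^0\in\partial_\varepsilon f(x)$ and $\langle g^0,p\rangle\ge\mu>0$. Either $f(x-\tau p)\to-\infty$ as $\tau\to\infty$, or there are $\tau\ge0$ and $g\in\partial_\varepsilon f(x-\tau p)$ such that*
$$f(x-\tau p)\le f(x)-\mu\tau,\qquad\langle g,p\rangle=\mu.$$

*Proof.* If the convex function $f(x-\tau p)+\mu\tau$ has no minimum on $[0,\infty)$, it is decreasing and the first alternative holds. Otherwise let $\tau$ be a minimum point. If $\tau>0$, the optimality condition supplies $g$. If $\tau=0$, it supplies $g'\in\partial f(x)$ with $\langle g',p\rangle\le\mu$, and we take a convex combination of $g'$ and $g^0$. □

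### Example 4.1. *The Dai–Yuan and Fletcher–Reeves Methods* [7], [11]

**Algorithm 4.1.** Let $0<c_1\le c_2<1$, $g_0\in\partial f(x_0)$, and $d_0=-g_0$. With $\delta_k=-\langle g_k,d_k\rangle$, find $\alpha_k\ge0$, $x_{k+1}=x_k+\alpha_kd_k$, and $g_{k+1}\in\partial f(x_{k+1})$ such that
$$f(x_{k+1})\le f(x_k)-c_1\alpha_k\delta_k,\qquad\sigma_k:=-\langle g_{k+1},d_k\rangle/\delta_k\le c_2.$$
Set $d_{k+1}=-g_{k+1}+\beta_kd_k$, using one of the following rules throughout.

(DY) $\ \beta_k=\|g_{k+1}\|^2/\langle d_k,g_{k+1}-g_k\rangle$.

(FR) $\ \beta_k=\|g_{k+1}\|^2/\|g_k\|^2$. In this case we also require $|\sigma_k|\le c_2<1/2$.

If $f$ is differentiable at the iterates and all $\alpha_k>0$, these are the ordinary methods with the weak and the strong Wolfe conditions, respectively. This is the setting in which smooth methods are run on nonsmooth functions in [17], [2], and [3].

**Lemma 4.2.** *For both rules, $\delta_k>0$ for all $k$, and Algorithm 4.1 is a special case of Algorithm 1 with $\varepsilon=0$, $\kappa=(1-c_2)/(1+c_2)$, and*
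$$c=\frac{c_1}{1+c_2}\ \text{ for (DY)},\qquad c=\frac{c_1(1-2c_2)}{1+c_2}\ \text{ for (FR)}.\tag{4.1}$$

*Proof.* We write $-d_k$ as a positive multiple of $w_k=\sum_{j\le k}a_jg_j$, with $a_0=\|g_0\|^{-2}$, and put $m_k=\langle g_k,w_k\rangle$. The recurrences below are those of [7] and [1].

For (DY), let $w_k=-d_k/\delta_k$, so that $m_k=1$. Since $\beta_k=\|g_{k+1}\|^2/((1-\sigma_k)\delta_k)$, we find by induction that $\delta_{k+1}=\|g_{k+1}\|^2/(1-\sigma_k)>0$ and
$$a_{k+1}=\frac{1-\sigma_k}{\|g_{k+1}\|^2},\qquad\|w_{k+1}\|^2=\|w_k\|^2+(1+\sigma_k)a_{k+1}.$$
Put $K=1+c_2$.

For (FR), let $w_k=-d_k/\|g_k\|^2$. Then $a_k=\|g_k\|^{-2}$, $m_0=1$, and $m_{k+1}=1+\sigma_km_k$. By induction,
$$0<\frac{1-2c_2}{1-c_2}\le m_k\le\frac1{1-c_2}.$$
Also $\|w_{k+1}\|^2=\|w_k\|^2+(1+2\sigma_km_k)a_{k+1}$. Put $K=(1+c_2)/(1-c_2)$.

In both cases $\|w_k\|^2\le KA_k$, where $A_k=\sum_{j\le k}a_j$. Set
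$$p_k=\frac{w_k}{A_k},\qquad W_k=\frac{A_k}K,\qquad\theta_k=\frac{a_{k+1}}{A_{k+1}},\qquad\tau_k=\frac{\alpha_k\delta_kA_k}{m_k}.$$
Then $x_{k+1}=x_k-\tau_kp_k$, and (1.2)–(1.4) hold. Since $\tau_k/W_k=K\alpha_k\delta_k/m_k$, condition (1.1) holds with the constants (4.1). □

Theorems 2.1 and 3.1 now give the following result.

**Theorem 4.1.** *For every convex $f\colon R^n\to R$, every infinite run of Algorithm 4.1 satisfies $f(x_k)\to f^*$. In particular, the RT phenomenon does not occur. If $\{x_k\}$ is bounded, then $f(x_k)-f^*=O(k^{-c})$, with $c<1/2$ given by (4.1).*

We do not claim that the exponents (4.1) are best possible.

### Example 4.2. *The Conjugate Subgradient Method of Wolfe* [23]

We take the version whose bundle has two elements, remove the restarts, and bound the final slope of the line search on both sides.

**Algorithm 4.2.** Let $0<c\le\bar c<1$, $\varepsilon\ge0$, and $p_0=g_0\in\partial_\varepsilon f(x_0)$. Find $\tau_k\ge0$, $x_{k+1}=x_k-\tau_kp_k$, and $g_{k+1}\in\partial_\varepsilon f(x_{k+1})$ such that
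$$f(x_{k+1})\le f(x_k)-c\tau_k\|p_k\|^2,\qquad\sigma_k:=\frac{\langle g_{k+1},p_k\rangle}{\|p_k\|^2}\in[c,\bar c].\tag{4.2}$$
Let $p_{k+1}$ be the point of least norm in the segment $[p_k,g_{k+1}]$.

We call $\sigma_k$ the normalized slope. Since $\langle g_k,p_k\rangle\ge\|p_k\|^2$, Lemma 4.1 applies with $\mu=c\|p_k\|^2$. For $\varepsilon=0$, the first condition in (4.2) follows from the second by the subgradient inequality.

**Lemma 4.3.** *Algorithm 4.2 is a special case of Algorithm 1 with $W_k=\|p_k\|^{-2}$ and $\kappa=(1-\bar c)^2$, and (3.1) holds with $b=1/(1-c)$.*

*Proof.* Write $p=p_k$, $g=g_{k+1}$, $\sigma=\sigma_k$, and $q=g-\sigma p$, so that $q\perp p$. The norm of $p+\theta(g-p)$ is least at
$$\hat\theta=\frac{(1-\sigma)\|p\|^2}{(1-\sigma)^2\|p\|^2+\|q\|^2}>0,$$
and $\hat\theta<1$ if and only if $\|g\|^2>\sigma\|p\|^2$.

If $\hat\theta<1$, then $\theta_k=\hat\theta$ and $q\ne0$. Substitution gives $\|p_{k+1}\|^2=[1-(1-\sigma)\theta_k]\|p\|^2$ and
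$$\frac{p_{k+1}}{\|p_{k+1}\|^2}=\frac p{\|p\|^2}+(1-\sigma)\frac q{\|q\|^2}.\tag{4.3}$$
Thus $W_{k+1}=W_k+(1-\sigma)^2/\|q\|^2$, which gives (1.3) because $\|q\|\le\|g\|$. Moreover,
$$W_k/W_{k+1}\ge1-(1-c)\theta_k\ge(1-\theta_k)^{1-c},$$
which gives (3.1) and (1.4).

If $\hat\theta\ge1$, then $\theta_k=1$, so (3.1) and (1.4) are trivial. In this case $W_{k+1}=\|g\|^{-2}$ and $W_k\le\sigma\|g\|^{-2}$, so (1.3) holds again. Conditions (1.1) and (1.2) are immediate. □

**Theorem 4.2.** *Let $\{x_k\}$ be an infinite run of Algorithm 4.2 with $\varepsilon=0$.*

(i) *$f(x_k)\to f^*$.*

(ii) *If $z$ minimizes $f$, and $\|x_k-z\|\le D$ and $\|g_k\|\le G$ for all $k$, then*
$$f(x_k)-f^*\le\frac{GD}{1-\bar c}\,Y_{c/(1-c)}(k+1).$$

(iii) *Let $c=\bar c=1/2$, let $z$ minimize $f$, and let $R=\|x_0-z\|$. Then $\{x_k\}$ converges to a minimum point, and*
$$f(x_k)-f^*\le R\|p_k\|\le\frac{2GR}{\sqrt{k+1}},$$
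*where $G$ bounds the subgradients of $f$ on the closed ball with center $z$ and radius $R$. If $f$ has an $L$-Lipschitz gradient, then also $f(x_k)-f^*\le16LR^2/(k+1)$.*

*Proof.* Combine Lemma 4.3 with Theorems 2.1, 3.1, and 3.2. □

With $\varepsilon>0$, the line search can be made finite. Let $f$ be $G$-Lipschitz on $R^n$, let $c=\bar c=1/2$, and let $0<\varepsilon\le GR$. Call $\tau>0$ *short* if the subgradient $g$ returned at $x_k-\tau p_k$ satisfies $\langle g,p_k\rangle\ge\|p_k\|^2/2$, and *long* otherwise. Count $\tau=0$ as short, with the vector $g_k$. By convexity, short steps satisfy the first condition in (4.2).

Start with a trial step of length $\varepsilon/(2G)$, double it until it is long, and then bisect. This produces a short $\tau^-$ and a long $\tau^+$ with $(\tau^+-\tau^-)\|p_k\|\le\varepsilon/(2G)$. Both associated vectors lie in $\partial_\varepsilon f(x_k-\tau^-p_k)$, so a convex combination of them satisfies (4.2) with $\tau_k=\tau^-$.

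By (3.4), $f(x_k)\le f^*+2\varepsilon$ as soon as $\|p_k\|\le\varepsilon/R$, which happens within $4G^2R^2/\varepsilon^2$ iterations. Until then, short steps have length at most $2(f(x_0)-f^*)/\|p_k\|\le2GR^2/\varepsilon$. Hence
$$O\big((GR/\varepsilon)^2\,(1+\log(GR/\varepsilon))\big)$$
subgradient evaluations suffice.

### Example 4.3. *Lower Bounds and Exact Line Searches*

We now take $\varepsilon=0$ and $\sigma_k=c$ for all $k$, and we also allow $c=0$. Then $\tau_k$ minimizes $f(x_k-\tau p_k)+c\tau\|p_k\|^2$, so $c=0$ means exact line search. In that case (4.3) is also the recurrence for $w_k$ in Lemma 4.2, so the three methods coincide.

Part (i) below adapts the classical example of [18]. The circling motion in part (ii) resembles the slow behavior of the Fletcher–Reeves method described by Powell [20]. Both parts use null steps and particular admissible subgradients.

**Theorem 4.3.** *Let $c\in[0,1)$, and consider Algorithm 4.2 with $\varepsilon=0$ and $\sigma_k\equiv c$.*

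(i) *For every $k$ there is a run on $f(x)=\|x\|_\infty$ in $R^{k+1}$ with $f(x_k)-f^*=GR/\sqrt{k+1}$, where $G=1$ and $R=\|x_0\|>0$.*

(ii) *There are an infinite run on $f(x)=\|x\|_1$ in $R^3$ and constants $C_1,C_2>0$ such that*
$$C_1k^{-c/(1-c)}\le f(x_k)-f^*\le C_2k^{-c/(1-c)}\qquad\text{for all }k\ge1.$$
*For $c=0$, this run has $p_k\to0$, and $f$ decreases strictly at each of its infinitely many nonnull steps, but $\lim f(x_k)>f^*$.*

*Proof.* (i) Let $x_0=(1,\dots,1)$, so that $\partial f(x_0)$ is the unit simplex. Denote the coordinate vectors by $\mathbf 1_0,\dots,\mathbf 1_k$. Take $g_0=\mathbf 1_0$ and, for $j<k$, take $\tau_j=0$ and $g_{j+1}=cp_j+(1-c)\mathbf 1_{j+1}$. By induction, $p_j$ lies in the simplex and is orthogonal to $\mathbf 1_{j+1}$. So these choices are admissible, and $f(x_k)=1=R/\sqrt{k+1}$.

(ii) Put $\gamma=1-c$, $w=p/\|p\|^2$, and $N=\|w\|$. Constants in $O(\cdot)$ depend only on $c$ and on the start of the run.

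All iterates will be nonzero points on the first two coordinate axes. Since $f$ is invariant under quarter turns about the third axis, we may rotate coordinates so that the current iterate is $x=(\rho,0,0)$ with $\rho>0$. Then $\partial f(x)=\{1\}\times[-1,1]^2$. Write
$$w=(u,-v,s),\qquad h=u-v.$$
We will always have $v>0$. The run is built from two operations.

*Updates.* For $\eta\in[-1,1]$, the $\eta$-*update* uses
$$g=(1,\xi,\eta),\qquad\xi=\frac{u+\eta s-c}v,$$
so that $\langle g,w\rangle=c$. It is admissible if $|\xi|\le1$. We will always have $N^2>c$, and hence $\|g\|^2\ge1>c\|p\|^2$. So (4.3) applies and gives
$$w_+=w+\gamma\frac q{\|q\|^2},\qquad q=g-\frac{cw}{N^2},\qquad N_+^2=N^2+\frac{\gamma^2}{\|q\|^2},\qquad\langle g,w_+\rangle=1.\tag{4.4}$$

A *plane update* is one with $s=\eta=0$. It is admissible if and only if $u-v\le c\le u+v$. By (4.4) it has the form $w_+=w+\lambda(v,u,0)$, where
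$$\lambda=\frac{\gamma v}{N^2-cu},\qquad v_+=v\,\frac{N^2-u}{N^2-cu}.$$
Thus $v_+>0$ if $N>1$ or $u<0$. Then $u_+-\xi v_+=1$ and $\xi\ge-1$ give $u_++v_+\ge1>c$. So, when $N>1$, plane updates can be repeated as long as $h\le c$.

*Moves.* If $s=0$ and $h>c$, then $u>v>0$. A *move* takes $x$ to $x-(\rho/u)w$, which lies on the next axis, with
$$\rho_+=\rho\,(1-h/u)\in(0,\rho).\tag{4.5}$$
After rotating coordinates, $(u,v)$ is replaced by $(-v,u)$. The new pair has $u+v>c$ and $u-v<0$, so a plane update is admissible.

A move followed by an update is a nonnull step of the algorithm. Every other update is a null step. We call the updates between two consecutive moves a *visit*.

*Step 1. The start.* Let $x_0=(1,0,0)$ and $g_0=(1,-\delta,0)$, with $\delta>0$ small. Then $N^2=1/(1+\delta^2)>c$ and $h=(1-\delta)/(1+\delta^2)>c$. Make a move, after which $u<0$, and then a plane update. Here $\lambda\to\gamma$ as $\delta\to0$, so $N_+^2=(1+\lambda^2)/(1+\delta^2)>1$ for small $\delta$.

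From then on $N>1$, and $1-c^2\le\|q\|^2\le3$ in every admissible update. By (4.4), $N^2$ lies between two positive multiples of the iteration number $k$. Comparing the first and third formulas in (4.4), we also obtain
$$\gamma(u_+-u)=\Big(1-\frac{cu}{N^2}\Big)(N_+^2-N^2)=N_+^2-N^2+O(N_+-N).\tag{4.6}$$
Since $|u|\le N$, summing (4.6) shows that a visit cannot contain infinitely many updates. We may therefore proceed indefinitely by making plane updates until $h>c$, and then moving. We follow this rule for finitely many visits, until $N$ is as large as Step 2 requires.

*Step 2. Controlling the slope of a move.* We show that, for large $i$, the $i$th visit can be made to end with
$$s=0,\qquad h=h_i:=c+\frac\gamma{2i}.$$
Each update changes $w$ by $O(1)$. While $h$ and $s$ are $O(1)$, we have $v=N/\sqrt2+O(1)$ and
$$\xi=1+\frac{h+\eta s-c}v=1+O(1/N).\tag{4.7}$$
Hence $q=(1,1,\eta)+O(1/N)$, and the $\eta$-update adds to $(h,s)$ the vector
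$$\frac\gamma{2+\eta^2}\,(2,\eta)+O(1/N).\tag{4.8}$$
The derivative of the error term with respect to $\eta$ is also $O(1/N)$.

The visit begins with $h\le-N$. Make plane updates until, for the first time, $h\ge h_i-3.95\gamma$. They are admissible because $h_i-3.95\gamma<c$. By (4.8), we then have
$$2.95\gamma-O(1/N)\le h_i-h\le3.95\gamma.$$

For $\eta\in[0,0.9]$, define a *double update* to be an $\eta$-update followed by the $\eta'$-update that restores $s=0$. The function $\eta/(2+\eta^2)$ is odd and has derivative at least $1/9$ on $[-1,1]$. So, for large $N$, there is a unique such $\eta'\in[-1,1]$. It depends continuously on the data and equals $-\eta+O(1/N)$.

Two double updates with the same $\eta$ increase $h$ by $8\gamma/(2+\eta^2)+O(1/N)$. The main term equals $4\gamma$ at $\eta=0$ and is less than $2.85\gamma$ at $\eta=0.9$. By the intermediate value theorem, some $\eta$ gives exactly $h=h_i$.

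It remains to check that these four updates are admissible. Before each of them, (4.8) gives
$$h\le h_i-0.7\gamma+O(1/N)\le c-0.2\gamma+O(1/N).$$
The term $\eta s$ in (4.7) is zero in the first half of a double update. In the second half it is $-\gamma\eta^2/(2+\eta^2)+O(1/N)$. Hence $|\xi|<1$ for large $N$.

*Step 3. The rate.* Let $\rho_i$, $u_i$, and $N_i$ be the values at the end of the $i$th visit. Since $h_i=O(1)$, we have $u_i=N_i/\sqrt2+O(1)$, and the next visit begins with $u=-N_i/\sqrt2+O(1)$. Summing (4.6) over that visit gives
$$\frac\gamma{\sqrt2}(N_i+N_{i+1})+O(1)=(N_{i+1}-N_i)\,(N_i+N_{i+1}+O(1)).$$
Thus $N_{i+1}-N_i=\gamma/\sqrt2+O(1/N_i)$. It follows that $N_i=\gamma i/\sqrt2+O(\log i)$ and $u_i=\gamma i/2+O(\log i)$. By (4.5),
$$\log\frac{\rho_{i+1}}{\rho_i}=-\frac{2c}{\gamma i}+O\Big(\frac{\log i}{i^2}\Big).$$
So $\rho_i$ lies between two positive multiples of $i^{-2c/\gamma}$. During the $i$th visit, $f(x_k)=\rho_i$ and $k$ is of the same order as $N^2$, that is, of order $i^2$. This proves the bounds in (ii). The statements for $c=0$ follow from these bounds, from (4.5), and from $\|p_k\|=1/N$. □

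Theorems 4.2 and 4.3 show that, for bounded runs of Algorithm 4.2, the dimension-free worst-case exponent is exactly $\min\{c/(1-c),1/2\}$. The upper and lower bounds agree up to a constant factor, except at $c=1/3$, where they differ by a logarithm.

For $c=0$, the run in Theorem 4.3(ii) has four accumulation points, none of them stationary, although the averaged subgradients tend to zero. This is a nonsmooth analogue of the RT phenomenon. It is caused by minimizing exactly along each line, and it disappears as soon as the line search stops at a fixed positive normalized slope.

## References

1. Al-Baali M (1985) Descent property and global convergence of the Fletcher–Reeves method with inexact line search, IMA Journal of Numerical Analysis 5: 121–124
2. Asl A, Overton ML (2020) Analysis of the gradient method with an Armijo–Wolfe line search on a class of nonsmooth convex functions, Optimization Methods and Software 35: 223–242
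3. Asl A, Overton ML (2021) Analysis of limited-memory BFGS on a class of nonsmooth convex functions, IMA Journal of Numerical Analysis 41: 1–27
4. Bethke F, Griewank A, Walther A (2024) A semismooth conjugate gradients method – theoretical analysis, Optimization Methods and Software 39
5. Birge JR, Qi L, Wei Z (1998) A general approach to convergence properties of some methods for nonsmooth convex optimization, Applied Mathematics and Optimization 38: 141–158
6. Correa R, Lemaréchal C (1993) Convergence of some algorithms for convex minimization, Mathematical Programming 62: 261–275
7. Dai YH, Yuan Y (1999) A nonlinear conjugate gradient method with a strong global convergence property, SIAM Journal on Optimization 10: 177–182
8. Das Gupta S, Freund RM, Sun XA, Taylor A (2023) Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530
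9. Díaz M, Grimmer B (2023) Optimal convergence rates for the proximal bundle method, SIAM Journal on Optimization 33: 424–454
10. Drori Y, Taylor AB (2020) Efficient first-order methods for convex minimization: a constructive approach, Mathematical Programming 184: 183–220
11. Fletcher R, Reeves CM (1964) Function minimization by conjugate gradients, The Computer Journal 7: 149–154
12. Hiriart-Urruty JB, Lemaréchal C (1993) Convex Analysis and Minimization Algorithms II, Springer-Verlag, Berlin
13. Kiwiel KC (1983) An aggregate subgradient method for nonsmooth convex minimization, Mathematical Programming 27: 320–341
14. Konnov I (2020) A non-monotone conjugate subgradient type method for minimization of convex functions, Journal of Optimization Theory and Applications 184: 534–546
15. Lemaréchal C (1975) An extension of Davidon methods to non differentiable problems, Mathematical Programming Study 3: 95–109
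16. Levy KY (2017) Online to offline conversions, universality and adaptive minibatch sizes, Advances in Neural Information Processing Systems 30
17. Lewis AS, Overton ML (2013) Nonsmooth optimization via quasi-Newton methods, Mathematical Programming 141: 135–163
18. Nemirovsky AS, Yudin DB (1983) Problem Complexity and Method Efficiency in Optimization, Wiley, New York
19. Nurminskii EA, Tien D (2014) Method of conjugate subgradients with constrained memory, Automation and Remote Control 75: 646–656
20. Powell MJD (1977) Restart procedures for the conjugate gradient method, Mathematical Programming 12: 241–254
21. Rockafellar RT (1970) Convex Analysis, Princeton University Press, Princeton, NJ
22. Todd MJ (1989) On convergence properties of algorithms for unconstrained minimization, IMA Journal of Numerical Analysis 9: 435–441
23. Wolfe P (1975) A method of conjugate subgradients for minimizing nondifferentiable functions, Mathematical Programming Study 3: 145–173
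24. Xie Y (2026) BFGS on convex nonsmooth functions: convergence and failure, arXiv:2611.39599
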